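\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\blk}{blkdiag}

\title{Stable Parallel-in-Time Decoupling of Linear Runge--Kutta Systems on Arbitrary Time Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we show that the all-at-once system of a Runge--Kutta discretization can be split stably into independent spatial problems on every time grid. We consider linear problems with time-independent dissipative operators, which need not be symmetric, and a class of A-stable methods that contains all Gauss, Radau IIA, and Lobatto IIIC methods. Both the step size and the method may change from step to step. If $N$ is the total number of stages, we prove that a single round of $O(N(\log\log N+\log(1/\varepsilon)))$ solves with complex shifts gives the solution to accuracy $\varepsilon$, measured against the stability bound of the scheme. The product of the norms of the two transforms in time is $O(\log N)$. The constants are absolute. The result is a special case of an approximate diagonalization theorem for all accretive matrices without imaginary eigenvalues, whose proof uses singular value decompositions (SVDs) at $O(N)$ points of the complex plane. At the price of further logarithmic factors, and for a bounded number of stages per step, we also obtain transforms that can be applied in nearly linear time. Finally, we derive error bounds for the heat equation and the Stokes equations.
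\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{STABLE DECOUPLING ON ARBITRARY TIME GRIDS}{STABLE DECOUPLING ON ARBITRARY TIME GRIDS}

\section{Introduction}\label{sec_1}
The numerical solution of a time-dependent partial differential equation (PDE) usually advances one step at a time, and each step has to wait for the spatial solves of the previous one. Parallel-in-time methods try to remove this constraint by treating all the steps as one \emph{all-at-once} system. For a linear problem with time-independent operators, the matrix of this system is $D\otimes\bM+I\otimes\bK$, where $D$ discretizes the time derivative. Diagonalizing $D$ splits the system into independent problems with matrices $\lambda\bM+\bK$. The difficulty is that $D$ is far from normal.

Maday and R{\o}nquist \cite{MR} made $D$ diagonalizable by choosing distinct step sizes, but the conditioning of the eigenvectors then restricts the method to short windows \cite{GHRR}. A special scheme whose eigenvectors have condition number quadratic in the number of steps is given in \cite{LWWZ}. On a uniform grid one can instead exploit the Toeplitz structure of $D$, through circulant and $\alpha$-circulant matrices \cite{LN,MPW}. By oversampling, as in convolution quadrature \cite{BS,Lubich} or in the interpolation method of \cite{KMZ}, one then reaches accuracy $\varepsilon$ stably with $O(\log(1/\varepsilon))$ independent solves per step. On nonuniform grids, L\'opez-Fern\'andez and Sauter \cite{LS} use a contour integral whose number of nodes depends on the grading of the grid. For self-adjoint parabolic problems, robust iterative solvers are available, see for example \cite{CMS,NS}.

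Runge--Kutta methods of high order add a second difficulty, since the eigenvectors of the Butcher matrix become ill-conditioned as the number of stages grows. Durastante and Mazza \cite{DM} diagonalize a low-rank modification of this matrix and correct the result by a sequential Krylov iteration. Leveque, Bergamaschi, Mart\'inez, and Pearson \cite{LBMP}, whose work is our starting point, replace the eigendecomposition by an SVD and treat the coupling between the steps by multigrid in time. They point out that their preconditioner needs no Toeplitz structure, and they propose adaptive time-stepping as future work. However, their eigenvalue theorem requires a symmetric stiffness matrix, and in their experiments the coupling between the steps limits the parallel efficiency. This raises the question of whether the steps and the stages can be decoupled all at once, by well-conditioned transforms, with no assumption on the grid, the number of stages, or the symmetry of $\bK$.

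We show that they can. The only structure we use is that $D$ is \emph{accretive}, $D+D^*\succeq0$, and has no imaginary eigenvalues. For every such matrix of order $N$, Theorem~\ref{thm_main} provides a diagonal matrix $\Lambda$ of order $m$ and rectangular matrices $X$ and $Y$ with
\begin{displaymath}
m=O\bigl(N(\log\log N+\log(1/\varepsilon))\bigr),\qquad \|X\|\,\|Y\|=O(\log N),
\end{displaymath}
such that $\|F(D)-XF(\Lambda)Y\|\le\varepsilon\sup|F|$ for every bounded analytic function $F$ on the right half-plane. The same holds for matrix-valued $F$, and $F(\lambda)=(\lambda\bM+\bK)^{-1}$ gives the solver. For $\varepsilon\le1/\log N$, the number of solves thus has the same order on every grid as the Toeplitz methods need on a uniform one. The matrices $X$ and $Y$ are dense. For Runge--Kutta discretizations with a bounded number of stages per step, Theorem~\ref{thm_fast} gives a variant, with more logarithmic factors, in which they are applied in nearly linear time.

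The closest results for general matrices that we know are the following. Proving a conjecture of Davies \cite{Davies}, Banks, Kulkarni, Mukherjee, and Srivastava \cite{BKMS} showed that a relative perturbation of size $\delta$ gives eigenvectors with condition number $O(N^{3/2}/\delta)$. There, no extra dimensions are used, but accuracy is paid for with conditioning. Egerv\'ary's dilation, see \cite{LevyShalit}, is unitary, but it has order $(k+1)N$ for polynomials of degree $k$ in a contraction. A plain contour integral needs $N$ right-hand sides at each node. In our construction the conditioning does not depend on the accuracy, and the size is nearly linear in $N$.

The proofs borrow several classical ideas. We work with the characteristic function of $D$ \cite{SzNF}. Integration over contours on which arc length is a Carleson measure goes back to Carleson, see \cite[Chapter VIII]{Garnett}, and was applied to functions of matrices by Bourgain \cite{Bourgain}. Our counting argument rests on the Hilbert--Schmidt norm of a Hankel operator \cite{Peller}, and the lifting of small singular values is a form of Grushin problem \cite{SZ}. The new step is to lift singular values separately in each cell of a grid, so that only jumps of low rank remain to be integrated. The results are theoretical: our constants are large, and we report no numerical experiments.

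The remainder of the article is organized as follows. In Section~\ref{sec_2}, we write down the all-at-once system and the model problems. In Section~\ref{sec_3}, we construct the solver and prove the two theorems. Section~\ref{sec_4} contains the error bounds for the model problems, and Section~\ref{sec_5} our conclusions.

\section{Runge--Kutta methods}\label{sec_2}
In what follows, $\|\cdot\|$ is the Euclidean or the spectral norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, $\mathbf e$ is a vector of ones, and $\C_+=\{\lambda:\re\lambda>0\}$. The letter $C$ denotes absolute constants, which may differ from line to line.

We consider the differential--algebraic equation
\begin{equation}\label{dae}
\bM\bv'(t)+\bK\bv(t)=\mathbf f(t),\qquad \bv(0)=\bv_0,
\end{equation}
where $\bM$ and $\bK$ are constant matrices such that $\lambda\bM+\bK$ is invertible for all $\lambda\in\C_+$. Let $0=t_0<\cdots<t_{n_t}=t_f$ be any grid, with steps $\tau_n=t_n-t_{n-1}$. On step $n$ we use an $s_n$-stage method with real tableau $(A_n,\mathbf b_n,\mathbf c_n)$:
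\begin{gather*}
\mathbf V_{i,n}=\bv_{n-1}+\tau_n\sum_j(A_n)_{ij}\mathbf k_{j,n},\qquad
\bM\mathbf k_{i,n}+\bK\mathbf V_{i,n}=\mathbf f(t_{n-1}+c_{i,n}\tau_n),\\
\bv_n=\bv_{n-1}+\tau_n\sum_i b_{i,n}\mathbf k_{i,n}.
\end{gather*}
The total number of stages is $N=\sum_ns_n$.

\begin{assumption}\label{ass}
The eigenvalues of each $A_n$ lie in $\C_+$, and there is a symmetric positive definite (s.p.d.) matrix $H_n$ with
\begin{displaymath}
H_n\mathbf e=\mathbf b_n,\qquad H_nA_n+A_n^\top H_n\succeq\mathbf b_n\mathbf b_n^\top .
\end{displaymath}
\end{assumption}

For $H_n=\mathrm{diag}(\mathbf b_n)$, the inequality is algebraic stability. Assumption~\ref{ass} therefore holds for the Gauss, Radau IA, Radau IIA, and Lobatto IIIC methods with any number of stages \cite{HW}. It implies A-stability by the usual energy argument. Conversely, it holds for every A-stable method whose stability function has exact degree $s_n$, by the bounded real lemma \cite{AV} applied to $1-\mathbf b_n^\top(wI+A_n)^{-1}\mathbf e$.

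Set $W=\blk(\tau_nH_n)$, and let $\omega$ be the vector with blocks $\omega_n=\sqrt{\tau_n}H_n^{1/2}\mathbf e$. Let $\mathcal A$ be the block lower triangular matrix with diagonal blocks $\tau_nH_n^{1/2}A_nH_n^{-1/2}$ and with blocks $\omega_n\omega_j^\top$ for $j<n$, and put $D=\mathcal A^{-1}$. The scaled stage values $\bu=(W^{1/2}\otimes I)\mathbf V$ satisfy $\bu=\omega\otimes\bv_0+(\mathcal AW^{1/2}\otimes I)\mathbf k$. Eliminating $\mathbf k$ gives the all-at-once system
\begin{equation}\label{system}
(D\otimes\bM+I\otimes\bK)\bu=\bg,\qquad \bg=(W^{1/2}\otimes I)\mathbf f+D\omega\otimes\bM\bv_0 ,
\end{equation}
where $\mathbf f$ now collects the samples of the source. For diagonal $H_n$, the norm of $\bu$ is the quadrature version of the $L^2$ norm in time. The step values follow without spatial solves from
\begin{equation}\label{step_values}
\bv_n=(1-\mathbf b_n^\top A_n^{-1}\mathbf e)\bv_{n-1}+(\mathbf b_n^\top A_n^{-1}\otimes I)\mathbf V_n .
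\end{equation}

We measure errors against the stability constant of the scheme,
\begin{displaymath}
\gamma=\max_{y\in\mathbb R}\|(D-\ii yI)^{-1}\| .
\end{displaymath}
This is the largest norm of the solution operator among the equations $v'=\ii yv+f$.

\begin{lemma}\label{lem_rk}
Under Assumption~\ref{ass}, the eigenvalues of $D$ lie in $\C_+$, and
\begin{equation}\label{ports}
D+D^\top\succeq(D\omega)(D\omega)^\top,\qquad D+D^\top\succeq(D^\top\omega)(D^\top\omega)^\top .
\end{equation}
If the tableaux and the matrices $H_n$ are drawn from a fixed finite set, then $\gamma\le c\,t_f$ and $\|D\|\le c\,n_t/\tau_{\min}$, where $\tau_{\min}=\min_n\tau_n$ and $c$ depends only on this set.
\end{lemma}

\begin{proof}
The eigenvalues of $D$ are those of the matrices $(\tau_nA_n)^{-1}$. The matrix $\mathcal A+\mathcal A^\top-\omega\omega^\top$ is block diagonal, and it is positive semi-definite by Assumption~\ref{ass}. Congruence with $D$ and with $D^\top$ gives \eqref{ports}.

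For $v'=\ii yv+f$ with $v_0=0$, A-stability and the uniform boundedness of $(I-\ii y\tau_nA_n)^{-1}$ give $|v_n|\le|v_{n-1}|+c\tau_n\|\mathbf f_n\|$ and $\|\mathbf V_n\|\le c(|v_{n-1}|+\tau_n\|\mathbf f_n\|)$. The Cauchy--Schwarz inequality then yields $\gamma\le ct_f$. Similarly, \eqref{step_values} gives $|v_n|\le|v_{n-1}|+c\|\mathbf V_n\|$, and we have $\|\mathbf k_n\|\le c(|v_{n-1}|+\|\mathbf V_n\|)/\tau_n$. This yields the bound on the map $D$ from $W^{1/2}\mathbf V$ to $W^{1/2}\mathbf k$.
\end{proof}

\subsection{Heat equation and other dissipative problems}\label{sec_2_1}
We call \eqref{dae} \emph{dissipative} if $\bM$ is s.p.d.\ and $\bK+\bK^*\succeq0$. For the heat equation, $\bM$ and $\bK$ are the mass and stiffness matrices. Energy-stable discretizations of convection--diffusion, of pure advection, and of wave equations in first-order form are dissipative as well.

\subsection{Stokes equations}\label{sec_2_2}
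Here the unknown collects the velocity and the pressure, and
\begin{equation}\label{stokes}
\bM=\begin{bmatrix}M_v&0\\0&0\end{bmatrix},\qquad
\bK=\begin{bmatrix}K_v&B^\top\\B&0\end{bmatrix}.
\end{equation}
We assume that $M_v$ is s.p.d., that $K_v+K_v^\top\succeq0$, and that the discrete divergence $B$ has full row rank, constant pressures having been removed. Then $\lambda\bM+\bK$ is invertible on $\C_+$. Note that $K_v$ may contain a steady skew-symmetric convection term.

\section{Solver}\label{sec_3}
Until Section~\ref{sec_3_4}, $D$ is any complex matrix of order $N$ such that
\begin{equation}\label{accretive}
D+D^*\succeq0,\qquad \sigma(D)\subset\C_+ .
\end{equation}
For a matrix-valued function $F$ that is analytic on $\C_+$, we set
\begin{equation}\label{cauchy}
F(D)=\frac1{2\pi\ii}\oint(\lambda I-D)^{-1}\otimes F(\lambda)\,\dd\lambda ,
\end{equation}
where the contour surrounds $\sigma(D)$ in $\C_+$. If $F(\lambda)=(\lambda\bM+\bK)^{-1}$, then $F(D)$ is the inverse of the matrix in \eqref{system}. To see this, write the latter as $I\otimes(\lambda\bM+\bK)-(\lambda I-D)\otimes\bM$ and multiply under the integral sign.

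We look for shifts $\lambda_1,\ldots,\lambda_m$ and matrices $X\in\C^{N\times m}$ and $Y\in\C^{m\times N}$, all independent of $F$, such that $F(D)$ is close to
\begin{equation}\label{solver}
\widetilde F(D)=(X\otimes I)\,\blk\bigl(F(\lambda_1),\ldots,F(\lambda_m)\bigr)\,(Y\otimes I).
\end{equation}
For \eqref{system}, applying $\widetilde F(D)$ takes a transform in time, $m$ independent shifted solves with one right-hand side each, and a second transform. The shifts will lie in
\begin{displaymath}
\Omega=\{\lambda:\ \re\lambda\ge1/(3\gamma),\ |\lambda|\le3\|D\|\},
\end{displaymath}
and we write $\|F\|_\Omega=\max_{\lambda\in\Omega}\|F(\lambda)\|$.

\subsection{The characteristic function}\label{sec_3_1}
For $\lambda=x+\ii y$ with $x\ge0$, define
\begin{displaymath}
Z=(D+D^*)^{1/2},\qquad R(\lambda)=(\lambda I+D^*)^{-1},\qquad \Theta(\lambda)=I-ZR(\lambda)Z .
\end{displaymath}
Both $R$ and $\Theta$ are analytic on the closed right half-plane. Expanding the products and using $R^{-1}+R^{-*}=2xI+Z^2$, we obtain
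\begin{equation}\label{defect}
I-\Theta^*\Theta=2x(RZ)^*(RZ),\qquad I-\Theta\Theta^*=2x(ZR)(ZR)^* .
\end{equation}
Thus $\Theta$ is a contraction, it is unitary on the imaginary axis, and
\begin{equation}\label{lipschitz}
\|RZ\|^2\le\frac1{2x},\qquad \|ZR\|^2\le\frac1{2x},\qquad \|\Theta'\|=\|ZR^2Z\|\le\frac1{2x}.
\end{equation}
Since $\lambda I-D=R^{-1}-Z^2$, the matrix $\Theta(\lambda)$ is singular exactly at the eigenvalues of $D$. Elsewhere, the Woodbury formula gives, for $S(\lambda)=(\lambda I-D)^{-1}$,
\begin{equation}\label{woodbury}
S=R+RZ\Theta^{-1}ZR,
\end{equation}
and hence
\begin{equation}\label{woodbury2}
ZS=\Theta^{-1}ZR,\qquad SZ=RZ\Theta^{-1},\qquad ZSZ=\Theta^{-1}-I .
\end{equation}
Finally, differentiating $e^{-tD}e^{-tD^*}$ and $e^{-tD^*}e^{-tD}$ shows that
\begin{equation}\label{gramians}
\int_0^\infty e^{-tD}Z^2e^{-tD^*}\dd t=\int_0^\infty e^{-tD^*}Z^2e^{-tD}\dd t=I .
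\end{equation}

We denote the singular values of $\Theta(\lambda)$ by $\sigma_i(\lambda)$, and the smallest one by $\varsigma(\lambda)$. The next lemma shows that, on the whole, few of them are far from $1$.

\begin{lemma}\label{lem_area}
The $\sigma_i(\lambda)$ are the singular values of $(D-\lambda I)(D+\bar\lambda I)^{-1}$. If $\varsigma(\lambda)\le1/2$, then $\lambda\in\Omega$. Moreover,
\begin{equation}\label{area}
\int_{\C_+}\sum_{i=1}^N(1-\sigma_i(\lambda))^2\,\frac{\dd x\,\dd y}{x^2}\le9N .
\end{equation}
\end{lemma}

\begin{proof}
The matrix in the statement is $T=I-2xR^*$, and $I-T^*T=2x(RZ)(RZ)^*$. By \eqref{defect}, this has the same eigenvalues as $I-\Theta^*\Theta$.

If $\varsigma(\lambda)\le1/2$, there is a unit vector $w$ with $\|(D-\lambda I)w\|\le\frac12\|(D+\bar\lambda I)w\|$. This gives $|\lambda|-\|D\|\le\frac12(|\lambda|+\|D\|)$, so $|\lambda|\le3\|D\|$. It also gives $\|(D-\lambda I)w\|\le2x$, so $1/\gamma\le\|(D-\ii yI)w\|\le3x$.

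The function $I-\Theta$ is the Laplace transform of $h(t)=Ze^{-tD^*}Z$. Using the two identities \eqref{gramians} in turn, we find
\begin{displaymath}
\int_0^\infty t\|h(t)\|_{\mathrm F}^2\,\dd t=\int_0^\infty\!\!\int_0^\infty\|Ze^{-tD^*}e^{-t'D^*}Z\|_{\mathrm F}^2\,\dd t\,\dd t'=N .
\end{displaymath}
As $\Theta(\ii y)$ is unitary, Mirsky's inequality gives $\sum_i(1-\sigma_i(\lambda))^2\le\|\Theta(\lambda)-\Theta(\ii y)\|_{\mathrm F}^2$. By Plancherel's theorem in $y$, the integral in \eqref{area} is therefore at most
\begin{displaymath}
2\pi\int_0^\infty\|h(t)\|_{\mathrm F}^2\int_0^\infty\frac{(1-e^{-xt})^2}{x^2}\,\dd x\,\dd t=4\pi\ln2\cdot N<9N ,
\end{displaymath}
since the inner integral equals $2t\ln2$.
\end{proof}

\subsection{A grid of squares}\label{sec_3_2}
Fix an integer $\nu\ge16$ and put $\theta=2/\nu$. For each $k\in\mathbb Z$, we tile the strip $2^k\le x\le2^{k+1}$ with closed squares of side $2^k/\nu$, with the real axis as a grid line. For a square $Q$ with center $\lambda_Q$ and side $h_Q$, let $\Delta_Q$ be the closed disc with center $\lambda_Q$ and radius $2h_Q$. On this disc $x\ge(\nu-3/2)h_Q$, so \eqref{lipschitz} gives
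\begin{equation}\label{variation}
\|\Theta(\lambda)-\Theta(\lambda_Q)\|\le\theta,\qquad\lambda\in\Delta_Q .
\end{equation}
In particular, each singular value differs by at most $\theta$ from its value at the center.

An \emph{edge} is a segment $E=Q\cap Q'$ of positive length $|E|$ shared by two squares. It is a full side of the smaller square, and each square has at most five edges. The closed disc $\Delta_E$ of radius $|E|$ about the midpoint of $E$ lies in $\Delta_Q\cap\Delta_{Q'}$.

On an oriented edge we use the $q$-point Gauss--Legendre rule, with nodes $\lambda_j$ and complex weights $w_j$ satisfying $\sum_j|w_j|=|E|$. The rule is exact up to degree $2q-1$. Expanding a function $\varphi$ that is analytic on $\Delta_E$ about the midpoint, we get
\begin{equation}\label{gauss}
\Bigl|\int_E\varphi\,\dd\lambda-\sum_jw_j\varphi(\lambda_j)\Bigr|\le4^{1-q}|E|\max_{\Delta_E}|\varphi| .
\end{equation}

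The first of the following lemmas controls the number of solves, and the second the conditioning.

\begin{lemma}\label{lem_count}
There are at most $256\,\nu^2N$ pairs $(Q,i)$ with $\sigma_i(\lambda_Q)<1/2$.
\end{lemma}

\begin{proof}
For such a pair, $\sigma_i\le5/8$ throughout $Q$, by \eqref{variation}. Since $x\le2\nu h_Q$ on $Q$, the pair contributes at least $(3/8)^2/(4\nu^2)$ to the integral in \eqref{area}.
\end{proof}

\begin{lemma}\label{lem_embed}
For every set of at most $p$ edges and every vector $\bu$,
\begin{displaymath}
\sum_E|E|\max_{\lambda\in\Delta_E}\|(ZR(\lambda)\otimes I)\bu\|^2\le C\nu\log(p+2)\,\|\bu\|^2 .
\end{displaymath}
The same bound holds with $R(\lambda)^*$ in place of $R(\lambda)$.
\end{lemma}

\begin{proof}
We use Carleson's embedding theorem \cite[Chapter II]{Garnett} in the following form. Let $\mu$ be a measure on $\C_+$ with $\mu((0,\ell]\times[y,y+\ell])\le c_\mu\ell$ for all $y$ and $\ell>0$. Then the Laplace transform $\hat a$ of any $a\in L^2(0,\infty)$ satisfies $\int|\hat a|^2\dd\mu\le Cc_\mu\|a\|_{L^2}^2$. Summing over components extends this to vector-valued $a$.

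Take $a(t)=(Ze^{-tD^*}\otimes I)\bu$. Then $\hat a=(ZR\otimes I)\bu$, and $\|a\|_{L^2}=\|\bu\|$ by \eqref{gramians}. Let $\mu$ be the sum over our edges of $|E|^{-1}$ times area measure on the doubled disc $2\Delta_E$. As $\|\hat a\|^2$ is subharmonic, the sum in the statement is at most $\pi^{-1}\int\|\hat a\|^2\dd\mu$.

It remains to bound $c_\mu$. Each edge has mass $4\pi|E|$. If $|E|=2^k/\nu$ and $2\Delta_E$ meets a box of side $\ell$, then $2^k\le2\ell$, and for each such $k$ the edges concerned have total length at most $C\nu\ell$. The edges with $|E|\le\ell/p$ have total length at most $\ell$. The remaining ones belong to at most $\log_2p+1$ values of $k$. Hence $c_\mu\le C\nu\log(p+2)$. For $R^*$, we apply the same argument to the complex conjugate of $(Ze^{-tD}\otimes I)\bu$.
\end{proof}

\subsection{Decoupling by local SVDs}\label{sec_3_3}
We can now describe the construction. Take $\nu=16$, so that $\theta=1/8$. For each square $Q$, let $\Theta(\lambda_Q)=U\Sigma V^*$ be an SVD, and lift the singular values below $3/8$ to that level:
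\begin{displaymath}
P_Q=U\max\{\tfrac38I-\Sigma,0\}V^*,\qquad G_Q(\lambda)=(\Theta(\lambda)+P_Q)^{-1}.
\end{displaymath}
By \eqref{variation}, $G_Q$ is analytic on $\Delta_Q$, and $\|G_Q\|\le4$ there. We call $Q$ \emph{active} if $P_Q\neq0$, and we call an edge active if it belongs to an active square. On the other squares, $G_Q=\Theta^{-1}$. We orient each active edge $E$, denote the squares on its left and right by $Q$ and $Q'$, and define the jump
\begin{equation}\label{jump}
G_E=G_{Q'}-G_Q=G_{Q'}(P_Q-P_{Q'})G_Q .
\end{equation}
This function is analytic on $\Delta_E$, with norm at most $8$ and rank at most $\mathrm{rank}\,P_Q+\mathrm{rank}\,P_{Q'}$.

For each Gauss--Legendre node $\lambda_j$ of each active edge, we compute a reduced SVD $(2\pi\ii)^{-1}w_jG_E(\lambda_j)=U_j\Sigma_jV_j^*$ and set
\begin{equation}\label{XY}
X_j=R(\lambda_j)ZU_j\Sigma_j^{1/2},\qquad Y_j=\Sigma_j^{1/2}V_j^*ZR(\lambda_j).
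\end{equation}
The matrix $X$ has the block columns $X_j$, the matrix $Y$ has the block rows $Y_j$, and the shift $\lambda_j$ is listed once for each column of $X_j$.

\begin{theorem}\label{thm_main}
Let $D\in\C^{N\times N}$ satisfy \eqref{accretive}, and let $0<\varepsilon<1$. There are shifts $\lambda_1,\ldots,\lambda_m\in\Omega$ and matrices $X\in\C^{N\times m}$ and $Y\in\C^{m\times N}$ with
\begin{displaymath}
m\le CN\Bigl(\log\log(N+2)+\log\frac2\varepsilon\Bigr),\qquad \|X\|^2,\ \|Y\|^2\le C\log(N+2),
\end{displaymath}
such that, for every matrix-valued function $F$ analytic on $\C_+$,
\begin{equation}\label{accuracy}
\|F(D)-\widetilde F(D)\|\le\varepsilon\|F\|_\Omega .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_count}, $\sum_Q\mathrm{rank}\,P_Q\le CN$. Hence there are at most $CN$ active edges, and $m\le5q\sum_Q\mathrm{rank}\,P_Q\le CqN$. For an active square, $\varsigma\le1/2$ on $\Delta_Q$. By Lemma~\ref{lem_area}, the discs $\Delta_E$ of all active edges thus lie in $\Omega$.

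Let $\mathcal U$ be the union of the active squares. Every square that contains an eigenvalue of $D$ is active, by \eqref{variation}, so we may use $\partial\mathcal U$ as the contour in \eqref{cauchy}. We insert \eqref{woodbury} and drop the analytic term $R\otimes F$. Cauchy's theorem also applies on each active square, and so
\begin{displaymath}
F(D)=\frac1{2\pi\ii}\int_{\partial\mathcal U}RZ\Theta^{-1}ZR\otimes F\,\dd\lambda,\qquad
0=\int_{\partial Q}RZG_QZR\otimes F\,\dd\lambda .
\end{displaymath}
Along $\partial\mathcal U$, the matrix $\Theta^{-1}$ equals $G_{Q'}$ for the inactive neighbor $Q'$. Subtracting the integrals over all the active squares, we obtain the exact representation
\begin{equation}\label{representation}
F(D)=\frac1{2\pi\ii}\sum_{E\ \mathrm{active}}\int_ERZG_EZR\otimes F\,\dd\lambda .
\end{equation}
By \eqref{XY}, $\widetilde F(D)$ is the result of applying the Gauss--Legendre rule to \eqref{representation}.

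For vectors $\bu$ and $\bv$, we have on $\Delta_E$
\begin{displaymath}
|\bv^*(RZG_EZR\otimes F)\bu|\le8\|F\|_\Omega\,\|(ZR^*\otimes I)\bv\|\,\|(ZR\otimes I)\bu\| .
\end{displaymath}
We apply \eqref{gauss} on each edge, and then the Cauchy--Schwarz inequality and Lemma~\ref{lem_embed} to the sum over the edges. This gives
\begin{displaymath}
\|F(D)-\widetilde F(D)\|\le C4^{-q}\log(N+2)\,\|F\|_\Omega .
\end{displaymath}
The smallest $q\ge1$ for which the factor on the right is at most $\varepsilon$ gives \eqref{accuracy} and the bound on $m$.

Finally, $\|\Sigma_j\|\le8|w_j|/(2\pi)$. For $u\in\C^N$, it follows that
\begin{displaymath}
\|Yu\|^2\le\frac4\pi\sum_{E\ \mathrm{active}}|E|\max_{\Delta_E}\|ZRu\|^2\le C\log(N+2)\|u\|^2 .
\end{displaymath}
The same argument with $ZR^*$ bounds $\|X^*\|$.
\end{proof}

\begin{remark}
The choice $F=1$ in \eqref{accuracy} shows that $m\ge N$ is necessary. The theorem allows any analytic transfer function, so it also applies to convolution quadrature with variable steps.
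\end{remark}

\begin{remark}
The active squares can be found with $O(N)$ SVDs of order $N$. By the maximum principle for $\|\Theta^{-1}\|$, each component of $\{\varsigma<3/8\}$ contains an eigenvalue of $D$. Every square that meets this set has $\varsigma(\lambda_Q)<1/2$, and Lemma~\ref{lem_count} counts such squares. It is therefore enough to search outwards from the eigenvalues. None of this work involves $\bM$ or $\bK$.
\end{remark}

\subsection{Fast transforms}\label{sec_3_4}
Applying the dense matrices $X$ and $Y$ takes $O(Nm)$ operations for each spatial degree of freedom. We now return to the matrix $D$ of Section~\ref{sec_2}, and reduce this cost by divide and conquer.

For a set $J$ of consecutive steps, let $D_J$ and $\omega_J$ be the corresponding parts of $D$ and $\omega$. They belong to the Runge--Kutta discretization on $J$ alone, so Lemma~\ref{lem_rk} and the results above apply to $D_J$. We mark the associated quantities with the index $J$, and define
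\begin{gather*}
\alpha_J=D_J\omega_J,\qquad\beta_J=D_J^\top\omega_J,\\
\phi_J=\beta_J^\top S_J,\qquad\psi_J=S_J\alpha_J,\qquad\rho_J=1-\omega_J^\top\alpha_J-\beta_J^\top S_J\alpha_J .
\end{gather*}
Thus $\phi_J(\lambda)$ is a row, $\psi_J(\lambda)$ is a column, and $\rho_J(\lambda)$ is a scalar. Suppose that $J$ consists of $J'$ followed by $J''$. The lower off-diagonal block of $D_J$ is then $-\alpha_{J''}\beta_{J'}^\top$, and block inversion gives
\begin{equation}\label{recursion}
S_J=\begin{bmatrix}S_{J'}&0\\-\psi_{J''}\phi_{J'}&S_{J''}\end{bmatrix},\qquad
\phi_J=\begin{bmatrix}\rho_{J''}\phi_{J'}&\phi_{J''}\end{bmatrix},\qquad
\psi_J=\begin{bmatrix}\psi_{J'}\\\rho_{J'}\psi_{J''}\end{bmatrix}.
\end{equation}
As $1/\varsigma_J=\|I-2xS_J\|$ by Lemma~\ref{lem_area}, we have $\varsigma_J\le\min\{\varsigma_{J'},\varsigma_{J''}\}$. In particular, $\varsigma\le\varsigma_J$ for every $J$.

By \eqref{ports}, each of $\alpha_J$ and $\beta_J$ has the form $Z_J\xi$ with $\|\xi\|\le1$. Also, $2\omega_J^\top\alpha_J\ge(\omega_J^\top\alpha_J)^2$, so that $|1-\omega_J^\top\alpha_J|\le1$. Wherever $\varsigma_J\ge1/5$, the identities \eqref{woodbury2} therefore give
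\begin{equation}\label{port_bounds}
|\phi_Ju|\le5\|Z_JR_Ju\|,\qquad|\psi_J^*u|\le5\|Z_JR_J^*u\|,\qquad|\rho_J|\le7 .
\end{equation}

We use two standard algorithmic facts. First, take disjoint sets of sources $\mu_j$ and targets $\lambda_i$ in $\C$, with $p$ points in all, and let $0<\eta<1/2$. The fast multipole method \cite{GR}, run on a well-separated pair decomposition \cite{CK}, applies in $O(p\log^2(1/\eta))$ operations a matrix whose entries agree with $1/(\lambda_i-\mu_j)$ to relative accuracy $\eta$. Second, a linear algorithm for a matrix yields one for its transpose at the same cost, up to the numbers of inputs and outputs \cite[Chapter 13]{BCS}.

\begin{theorem}\label{thm_fast}
Let $D$ be the matrix in \eqref{system}, on any grid, for methods that satisfy Assumption~\ref{ass} and have at most $s$ stages. Let $0<\varepsilon<1$ and $L=\log((N+2)/\varepsilon)$. There are shifts $\lambda_1,\ldots,\lambda_m\in\Omega$ and matrices $X$ and $Y$ with
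\begin{displaymath}
m\le CNL\log^3(N+2),\qquad\|X\|^2,\ \|Y\|^2\le C\log^3(N+2),
\end{displaymath}
such that \eqref{accuracy} holds for every matrix-valued function $F$ analytic on $\C_+$. After a precomputation that depends only on the time discretization and on $\varepsilon$, each of $X$ and $Y$ can be applied to a vector in at most $CsNL^6$ arithmetic operations.
\end{theorem}

\begin{proof}
\emph{Step 1: nested contours.} We bisect the set of steps repeatedly, which gives a binary tree of height $d=\lceil\log_2n_t\rceil$ whose leaves are single steps. The level $l(J)$ of a node is $d$ minus its depth. We take $\nu=48(d+1)$, so that $\theta=1/(24(d+1))$, and set
\begin{displaymath}
a_J=\tfrac14+3\theta\,l(J)\le\tfrac38,\qquad O_J=\{\lambda\in\C_+:\varsigma_J(\lambda)\ge a_J-\theta\}.
\end{displaymath}
On $O_J$, the bounds \eqref{port_bounds} hold for $J$ and for its children.

Let $\mathcal U_J$ be the union of the squares with $\varsigma_J(\lambda_Q)<a_J$, and let $\Gamma_J=\partial\mathcal U_J$. By Lemma~\ref{lem_count}, $\Gamma_J$ has at most $C\nu^2N_J$ edges, where $N_J$ is the order of $D_J$. Let $p\le C\nu^2N$ be a common bound for these numbers. Each edge $E$ of $\Gamma_J$ separates a square of $\mathcal U_J$ from one outside, so \eqref{variation} gives
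\begin{equation}\label{level}
|\varsigma_J-a_J|\le\theta\quad\text{on }\Delta_E .
\end{equation}
Hence $\Delta_E\subset O_J\cap\Omega$. We place $q$ Gauss--Legendre nodes on each edge, with $q=\lceil C_0L\rceil$ for a large absolute constant $C_0$, and we put $\eta=4^{-q}$.

\emph{Step 2: decoupling.} By \eqref{cauchy} and \eqref{recursion}, $F(D)$ consists of the diagonal blocks $F(D_J)$ of the leaves and, for each other node $J$, of the off-diagonal block
\begin{displaymath}
-\frac1{2\pi\ii}\int_{\Gamma_J}\psi_{J''}\phi_{J'}\otimes F\,\dd\lambda .
\end{displaymath}
We treat the leaves by Theorem~\ref{thm_main} with tolerance $\varepsilon/3$. This takes $CNL$ shifts, and $CsNL$ operations per transform. For the other blocks we use the quadrature rule. A node $\lambda_j$ of $\Gamma_J$ contributes one shift, the row $|w_j|^{1/2}\phi_{J'}(\lambda_j)$ to $Y$, and the column $-(2\pi\ii)^{-1}w_j|w_j|^{-1/2}\psi_{J''}(\lambda_j)$ to $X$, both padded with zeros.

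The sets $J$ of one level are disjoint. Thus $m\le C(d+1)\nu^2Nq$, as claimed. By \eqref{port_bounds} and Lemma~\ref{lem_embed}, each level adds at most $C\nu\log(N+2)$ to the bounds for $\|X\|^2$ and $\|Y\|^2$. As in the proof of Theorem~\ref{thm_main}, the quadrature error is at most $C\eta\log^3(N+2)\|F\|_\Omega$, which is less than $\varepsilon\|F\|_\Omega/3$.

\emph{Step 3: transfer between contours.} For a scalar function $\chi$, set $\|\chi\|_J=\sup_{O_J}\sqrt{x}\,|\chi|$. Let $\hat J$ be the parent of $J$, and note that $O_{\hat J}\subset O_J$. Take $\lambda\in O_{\hat J}$ and $\mu\in\Delta_E$, with $E$ an edge of $\Gamma_J$. Then $\varsigma_J(\lambda)\ge a_J+2\theta$, so $\lambda\notin\mathcal U_J$, and $\varsigma_J(\lambda)-\varsigma_J(\mu)\ge\theta$ by \eqref{level}. By \eqref{lipschitz}, this forces $|\lambda-\mu|\ge\theta\max\{\re\lambda,\re\mu\}$. Since $|E|\le\theta\re\mu$, we conclude that
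\begin{equation}\label{separation}
|E|\sqrt{\re\lambda}\le|\lambda-\mu|\sqrt{\re\mu}.
\end{equation}
For data $z=(z_j)$ at the nodes of $\Gamma_J$, define
\begin{displaymath}
(\mathcal C_Jz)(\lambda)=\frac1{2\pi\ii}\sum_j\frac{w_jz_j}{\lambda-\lambda_j},\qquad|z|_J=\max_j\sqrt{\re\lambda_j}\,|z_j| .
\end{displaymath}
From \eqref{separation} we get
\begin{equation}\label{transfer1}
\sqrt{\re\lambda}\sum_j\frac{|w_jz_j|}{|\lambda-\lambda_j|}\le p\,|z|_J,\qquad\lambda\in O_{\hat J}.
\end{equation}
Let $\chi$ be a rational function that vanishes at infinity and has all its poles in $\{\varsigma_J<a_J-\theta\}$, hence in the interior of $\mathcal U_J$. Outside $\mathcal U_J$, we have $\chi(\lambda)=(2\pi\ii)^{-1}\int_{\Gamma_J}\chi(\mu)(\lambda-\mu)^{-1}\dd\mu$. Identifying $\chi$ with its values at the nodes, we obtain from \eqref{gauss} and \eqref{separation} that
\begin{equation}\label{transfer2}
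\|\mathcal C_J\chi-\chi\|_{\hat J}\le p\eta\|\chi\|_J .
\end{equation}

\emph{Step 4: the fast algorithm.} Let $\|u\|=1$ and $f_J=\phi_Ju_J$. The remaining entries of $Yu$ are the numbers $|w_j|^{1/2}f_{J'}(\lambda_j)$, with $\lambda_j$ a node of $\Gamma_J$. By \eqref{recursion}, \eqref{port_bounds}, and \eqref{lipschitz},
\begin{displaymath}
f_J=f_{J''}+\rho_{J''}f_{J'},\qquad\|f_J\|_J\le4 .
\end{displaymath}
Going up the tree, we compute data $z_J$ on $\Gamma_J$, and we represent $f_J$ by $\tilde f_J=\mathcal C_Jz_J$. At a leaf, $z_J$ consists of the exact values of $\chi_J=f_J$. At any other node, it consists of the values of
\begin{displaymath}
\chi_J=\tilde f_{J''}+\rho_{J''}\tilde f_{J'},
\end{displaymath}
where the two sums are evaluated by the multipole method with accuracy $\eta$, and the values of $\rho_{J''}$ are precomputed. The poles of $\chi_J$ are eigenvalues of $D_J$ or nodes on the contours of the children. At these points $\varsigma_J\le a_J-2\theta$, so \eqref{transfer2} applies to $\chi_J$.

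Suppose that both children of $J$ have data of size at most $13$, and errors at most $\delta\le1$ in the norm $\|\cdot\|_J$. Then $\|\chi_J-f_J\|_J\le8\delta$ and $\|\chi_J\|_J\le12$. By \eqref{transfer1}, the multipole error gives $|z_J-\chi_J|_J\le8\cdot13\,p\eta\le1$. Hence $|z_J|_J\le13$, and \eqref{transfer1} and \eqref{transfer2} yield
\begin{displaymath}
\|\tilde f_J-f_J\|_{\hat J}\le8\delta+12p\eta+104p^2\eta .
\end{displaymath}
The leaves satisfy the same bounds with $\delta=0$. By induction, all the errors are at most $C8^dp^2\eta$, which is less than $1$ for large $C_0$, as $8^d\le8N^3$.

The values of $\tilde f_{J'}$ on $\Gamma_J$ are computed along the way, and $|w_j|\le\re\lambda_j$. The algorithm is linear in $u$, and it therefore applies a matrix $\widehat Y$ with $\|\widehat Y-Y\|\le C\sqrt m\,N^3p^2\eta$. Its cost is $O(m\log^2(1/\eta))$ for the multipole sums and $O(s\nu^2Nq)$ for the leaves, which is at most $CsNL^6$ in all.

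The functions $u_J^\top\psi_J$ obey the same recursion with $J'$ and $J''$ interchanged, and the same bounds. Hence we can apply a matrix $\widehat X^\top$ that is equally close to $X^\top$, and then $\widehat X$ by transposition. For large $C_0$, replacing $X$ and $Y$ with $\widehat X$ and $\widehat Y$ changes their norms by at most $1$, and changes $\widetilde F(D)$ by at most $\varepsilon\|F\|_\Omega/3$. These two matrices have all the required properties.
\end{proof}

\section{Error bounds for the model problems}\label{sec_4}
We now take $F(\lambda)=(\lambda\bM+\bK)^{-1}$ and $\widetilde\bu=\widetilde F(D)\bg$, with the shifts and transforms of either theorem. Assumption~\ref{ass} is in force, and the grid is arbitrary.

\subsection{Heat equation and other dissipative problems}\label{sec_4_1}
We write $\|\cdot\|_{\bM}$ and $\|\cdot\|_{\bM^{-1}}$ for the norms induced by $I\otimes\bM$ and by its inverse.

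\begin{corollary}\label{cor}
If $\bM$ is s.p.d.\ and $\bK+\bK^*\succeq0$, then
\begin{equation}\label{errors}
\|\bu-\widetilde\bu\|_{\bM}\le3\varepsilon\gamma\|\bg\|_{\bM^{-1}},\qquad
\|\bu-\widetilde\bu\|_{\bM}\le13\varepsilon\gamma\|D\|\,\|\bu\|_{\bM}.
\end{equation}
If each shifted system is solved only up to a relative residual $\delta$ in the $\bM^{-1}$-norm, the additional error is at most $3\delta\gamma\|X\|\,\|Y\|\,\|\bg\|_{\bM^{-1}}$.
\end{corollary}

\begin{proof}
After a congruence with $\bM^{-1/2}$, we may assume that $\bM=I$. Then $\|F(\lambda)\|\le1/\re\lambda$, so $\|F\|_\Omega\le3\gamma$. This gives the first bound and, with \eqref{solver}, the last statement. Next, write $\mathcal E[F]=F(D)-\widetilde F(D)$. By \eqref{system},
\begin{displaymath}
\bu-\widetilde\bu=\mathcal E[F](D\otimes I)\bu+\mathcal E[F\bK]\bu .
\end{displaymath}
Since $F\bK=I-\lambda F$, we have $\|F\bK\|_\Omega\le1+9\gamma\|D\|$. The second bound follows from \eqref{accuracy} and $\gamma\|D\|\ge1$.
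\end{proof}

No property of $\bK$ other than dissipativity enters these bounds. For a fixed finite set of tableaux, Lemma~\ref{lem_rk} gives $\gamma\|D\|\le c(t_f/\tau_{\min})^2$. By Theorem~\ref{thm_main}, a relative error $\varepsilon\le1/2$ is then reached, for all data and all dissipative problems, with one round of $O(N\log(t_f/(\tau_{\min}\varepsilon)))$ solves. Here the implied constant depends on the set of tableaux. With a tolerance of $1/2$, the same operator is a preconditioner whose stationary iteration at least halves the error at each step.

\subsection{Stokes equations}\label{sec_4_2}
Consider \eqref{stokes} with zero data in the constraint, and let the columns of $P$ form an $M_v$-orthonormal basis of $\ker B$. The velocity block of $F(\lambda)$ is
\begin{displaymath}
P(\lambda I+P^\top K_vP)^{-1}P^\top .
\end{displaymath}
The exact and the computed velocities are thus those of a dissipative problem on $\ker B$. The computed velocity is discretely divergence-free, and it satisfies \eqref{errors} in the $M_v$-norm, independently of the inf--sup constant. The matrix $P$ is not needed in the algorithm, which solves $m$ independent generalized Stokes problems.

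For the pressure, we scale the variables so that both mass matrices are identities. The momentum equation shows that the block of $F$ that maps forces to pressures is bounded on $\Omega$ by
\begin{displaymath}
c_p=\frac{1+3\gamma(3\|D\|+\|K_v\|)}{\sigma_{\min}(B)} .
\end{displaymath}
Applying \eqref{accuracy} to this block, we find that the error in the stage pressures is at most $\varepsilon c_p\|\bg\|$. For a prescribed accuracy in the pressure, the spatial discretization therefore affects the number of solves only through $\log c_p$.

\section{Conclusions}\label{sec_5}
We have shown that, for linear time-independent dissipative problems and methods satisfying Assumption~\ref{ass}, neither a uniform grid nor well-conditioned eigenvectors are needed to decouple an all-at-once Runge--Kutta system. Accretivity of the discrete time derivative is enough to obtain one round of nearly linearly many shifted solves, with transforms of logarithmic norm. For a bounded number of stages, a variant with polylogarithmic bounds also has fast transforms.

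Several questions remain open. We do not know whether the factor $\log N$ in the conditioning can be removed without increasing the order of $m$. Our stability statement concerns errors in the shifted solves, and we have not analyzed rounding errors in the precomputation or in the multipole sums. The shifts are complex, and for wave problems the shifted systems are of Helmholtz type, as in the Toeplitz methods. Finally, a practical implementation would need much coarser cells than those used in our proofs.

\end{document}
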